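# A Short Convergence Proof for Physical State Reconstruction in Overparameterized Linear Systems with an Unknown Exosystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive observer of Glushchenko and Lastochkin is considered. It reconstructs the physical state of an uncertain linear system of order $n$ perturbed by an unknown exosystem. Their setting is kept: bounded trajectories, a disturbance of relative degree $n$, an exosystem of order at most $n$, a finitely exciting reduced regressor, and heterogeneous relations between the parameters. A short self-contained proof of exponential convergence is given, in which (*i*) the regression and the state formula both come from one scalar differential equation, with no Sylvester equation or non-realizable filter, and (*ii*) all parameter conversions are instances of one rule. The original statement treats a decaying residual as zero, which is exact only for zero initial state and disturbance. It is also shown that (*iii*) after $2n$ known functions are appended to the regressor, the same proof works with the residual retained, provided that excitation of a given level occurs late enough. An example shows that this proviso cannot be dropped for any observer.

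## I. Introduction

An adaptive observer estimates the state of a system together with its unknown parameters. For the problem studied here, two lines of work are relevant.

The first line, which includes Kreisselmeier's design [1], filters the input and output of a system in observer canonical form to obtain a linear regression. Pyrkin, Bobtsov, Ortega and Isidori [2] gave such a parametrization for disturbances generated by an unknown exosystem. These methods recover the canonical state only.

The second line [3]–[5] recovers the physical state. Dynamic regressor extension and mixing (DREM) [6] produces a regression with a scalar regressor. It is then converted, without division, into a regression for the similarity matrix. In [4], [5] a disturbance is allowed, but its exosystem is known.

Glushchenko and Lastochkin [7] joined the two lines. Their main result is exponential convergence of the physical state error under finite excitation. Its proof rests on [2, Proposition 1], which is obtained as follows. An error system is decoupled from the exosystem by a Sylvester equation, and a non-realizable filter is introduced. A separate lemma rewrites this filter with the spectrum of the exosystem, and one more error system relates it to the realizable filters. To this, [7] adds a proposition on DREM, a lemma on parameter conversions and an expansion of the state error. (These proofs are deferred to a supplement, which was not consulted here. The comparison is with [2] and with the analogous proofs in the appendix of [4].)

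The contribution of this paper is a shorter proof of the same result for the same observer (Theorem 1). The main observation is that the realizable filters already contain a scalar signal $w_1$ such that a known stable differential operator maps $w_1$ to a multiple of the disturbance. Applying the characteristic polynomial of the exosystem to this equation replaces all four constructions above. It also shows that the residual neglected in [2], [7] lies in a known $2n$-dimensional space. This yields a version in which nothing is neglected, for an enlarged regressor and sufficiently late excitation (Theorem 2).

Several ingredients are borrowed. The observer is that of [7]. The filters, the signal $r$ and the final differentiation in the Proposition are from [2]. The determinant estimate in the Lemma is the one used in [4], here made once for all stages. Annihilating a disturbance by its characteristic polynomial is the classical internal model idea [8]; see [9] for a recent use in observers. Treating initial conditions as parameters is standard, for example in [10]. No result of these papers is assumed below.

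**Notation and Definitions.** The operator $d/dt$ is denoted by $p$, $e_i$ is the $i$th unit vector, and $\mathrm{col}$, $\mathrm{bd}$ denote a column and a block diagonal matrix. For a square matrix $W$, put
$$\mathcal C(W,V)=\left(\det W,\ \mathrm{adj}\{W\}V\right).$$

**Definition 1.** *Unknown constants $a$, $b$ are heterogeneously linked, written $a\to b$, if known mappings $W$, $V$ satisfy, for all $\omega\in\mathbb R$,*
$$W(\omega,\omega a)=\Pi(\omega)G,\qquad V(\omega,\omega a)=\Pi(\omega)Gb. \tag{1}$$
*Here $G$ is a constant nonsingular matrix, $\Pi$ is continuous, and $|\det\Pi(\omega)|\ge|\omega|^{\ell}$ for some $\ell\ge1$. In this case $\mathcal C_b(\omega,Y)$ stands for $\mathcal C(W(\omega,Y),V(\omega,Y))$.*

**Definition 2.** *A signal $\phi$ is finitely exciting ($\phi\in\mathrm{FE}$) over $[t_1,t_e]$ with level $\alpha>0$ if*
$$\int_{t_1}^{t_e}\phi(\tau)\phi^{\rm T}(\tau)\,d\tau\ge\alpha I. \tag{2}$$

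## II. Problem Statement

Consider, for $t\ge t_0$, the system
$$\dot x=A(\theta)x+B(\theta)u+D(\theta)\delta,\qquad y=C^{\rm T}x,\qquad x(t_0)=x_0\in\mathbb R^n. \tag{3}$$
The scalars $u$, $y$ are measured. The parameter $\theta$, the initial state $x_0$ and the bounded scalar disturbance $\delta$ are unknown. The pair $(C^{\rm T},A(\theta))$ is observable.

**Assumption 1.** *The input is locally integrable and $x$ is bounded. In the degenerate case $B(\theta)=0$, where this puts no limit on the growth of $u$, the input is bounded too.*

**Assumption 2.** *$C^{\rm T}A^jD=0$ for $0\le j\le n-2$, and $\psi_d:=C^{\rm T}A^{n-1}D\ne0$.*

**Assumption 3.** *For unknown $\mathcal A_\delta$, $h_\delta$ and $x_\delta(t_0)$,*
$$\dot x_\delta=\mathcal A_\delta x_\delta,\qquad \delta=h_\delta^{\rm T}x_\delta,\qquad x_\delta\in\mathbb R^{n_\delta},\quad n_\delta\le n. \tag{4}$$

The bound $n_\delta\le n$ is implicit in [7]. The other requirements of [7] (observability and imaginary spectrum of the exosystem, structural identifiability, two Jacobian conditions) are not needed once the hypotheses of Section III hold.

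The goal is an estimate $\hat x$, computed from $u$ and $y$, such that
$$\|\hat x(t)-x(t)\|\to0\quad\text{exponentially.} \tag{5}$$

## III. Main Result

By observability, there is a unique vector $o$ with $C^{\rm T}A^jo=0$ for $0\le j\le n-2$ and $C^{\rm T}A^{n-1}o=1$. Put $T_I=[A^{n-1}o\ \cdots\ Ao\ \ o]$. The observability matrix times $T_I$ is unit triangular, so $T_I$ is invertible. Assumption 2 gives $D=\psi_do$. Hence $\xi=T_I^{-1}x$ obeys the observer canonical form
$$\dot\xi=A_0\xi+\psi_ay+\psi_bu+e_n\psi_d\delta,\qquad y=\xi_1, \tag{6}$$
where $A_0$ has ones on the superdiagonal and zeros elsewhere, $\psi_a=T_I^{-1}A^no$, and $\psi_b=T_I^{-1}B$.

Let $\chi_K$, $\chi_f$, $\chi_\Gamma$ be the characteristic polynomials of the companion matrices
$$A_K=A_0-Ke_1^{\rm T},\qquad A_f=A_0+e_nf^{\rm T},\qquad A_\Gamma=A_0+e_n\Gamma^{\rm T}.$$
The vectors $K$, $f$ are chosen so that all roots of $\chi_K\chi_f$ have real part less than some $-\lambda<0$. The unknown vector $\Gamma$ is defined by $\chi_\Gamma(s)=s^{n-n_\delta}\det(sI-\mathcal A_\delta)$. By the Cayley–Hamilton theorem, $\chi_\Gamma(p)\delta=0$.

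A solution $g$ of $\chi_K(p)\chi_f(p)g=0$ is called a *transient*. Transients form a known $2n$-dimensional space that is closed under differentiation, and each of them is $O(e^{-\lambda t})$.

The filters of [2], [7], all started at zero, are
$$\begin{aligned}
\dot z&=A_Kz+Ky, & \dot F&=A_fF+e_n(y-z_1),\\
\dot\Omega&=A_K\Omega+I_ny, & \dot N&=A_fN+e_ne_1^{\rm T}\Omega,\\
\dot P&=A_KP+I_nu, & \dot H&=A_fH+e_ne_1^{\rm T}P.
\end{aligned} \tag{7}$$
Put $\psi=\mathrm{col}\{\psi_a,\psi_b,\Gamma\}$, $\bar q=f^{\rm T}F+y-z_1$, and
$$\begin{aligned}
\bar\varphi_e&=\mathrm{col}\{\Omega^{\rm T}e_1+N^{\rm T}f,\ P^{\rm T}e_1+H^{\rm T}f,\ F,\ \mathrm{vec}\,N,\ \mathrm{vec}\,H\},\\
\eta_e&=\mathrm{col}\{\psi_a,\ \psi_b,\ \Gamma,\ -\psi_a\otimes\Gamma,\ -\psi_b\otimes\Gamma\}.
\end{aligned} \tag{8}$$
Let $\mathcal O_e$ and $\mathcal O_\Gamma$ have the rows $e_1^{\rm T}A_K^j$ and $(\Gamma-f)^{\rm T}A_\Gamma^j$, respectively, for $j=0,\dots,n-1$. The matrix $\mathcal O_e$ is known and unit lower triangular.

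**Proposition.** *Under Assumptions 2 and 3, there are a transient $\varepsilon$ and a vector of transients $\varepsilon_\xi$ such that, for all $t\ge t_0$,*
$$\bar q=\bar\varphi_e^{\rm T}\eta_e+\varepsilon, \tag{9}$$
$$\xi=z+\Omega\psi_a+P\psi_b+\mathcal O_e^{-1}\mathcal O_\Gamma(F-N\psi_a-H\psi_b)+\varepsilon_\xi. \tag{10}$$

*Proof.* Put $r=\xi-z-\Omega\psi_a-P\psi_b$ and $w=F-N\psi_a-H\psi_b$. By (6) and (7),
$$\dot r=A_Kr+e_n\psi_d\delta,\qquad \dot w=A_fw+e_nr_1. \tag{11}$$
In particular, $r$ and $w$ are smooth. Both systems are in companion form, so $\chi_K(p)r_1=\psi_d\delta$, $w_i=p^{i-1}w_1$ and $\chi_f(p)w_1=r_1$. Define $\varepsilon=\chi_\Gamma(p)w_1$. It is a transient, because
$$\chi_K(p)\chi_f(p)\,\varepsilon=\chi_\Gamma(p)\,\chi_K(p)\chi_f(p)\,w_1=\psi_d\,\chi_\Gamma(p)\delta=0. \tag{12}$$
Written out, the definition reads $\varepsilon=\dot w_n-\Gamma^{\rm T}w$. Since also $\dot w_n=f^{\rm T}w+r_1$,
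$$\dot w=A_\Gamma w+e_n\varepsilon,\qquad r_1=(\Gamma-f)^{\rm T}w+\varepsilon. \tag{13}$$
The second equality is (9): insert the definitions of $r$ and $w$, and use $\Gamma^{\rm T}N\psi_a=(\mathrm{vec}\,N)^{\rm T}(\psi_a\otimes\Gamma)$ and its analogue for $H$.

Now differentiate that equality $j$ times, $0\le j\le n-1$. The left side becomes $e_1^{\rm T}A_K^jr$, since $e_1^{\rm T}A_K^ie_n=0$ for $i\le n-2$. By the first equality in (13), the right side becomes $(\Gamma-f)^{\rm T}A_\Gamma^jw$ plus a transient. So the entries of $\mathcal O_er-\mathcal O_\Gamma w$ are transients, which is (10). ∎

The regressor $\bar\varphi_e$ is redundant (see Section IV), and [7] assumes that it can be reduced.

**Hypothesis 1.** *For known matrices $\mathcal D_\eta$, $\mathcal L_\eta$ and a time $t_\epsilon\ge t_0$, the regressor $\bar\varphi=\mathcal D_\eta^{\rm T}\bar\varphi_e$ and the parameter $\eta=\mathcal L_\eta\eta_e\in\mathbb R^{n_\eta}$ satisfy $\bar q=\bar\varphi^{\rm T}\eta$ for $t\ge t_\epsilon$.*

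Fix $\sigma>0$ and a continuous gain $k(t)\ge k_{\min}>0$. The DREM signals are
$$\begin{gathered}
\varphi(t)=\int_{t_\epsilon}^te^{-\sigma(\tau-t_\epsilon)}\bar\varphi\bar\varphi^{\rm T}d\tau,\qquad
q(t)=\int_{t_\epsilon}^te^{-\sigma(\tau-t_\epsilon)}\bar\varphi\,\bar q\,d\tau,\\
(\Delta,\mathcal Y)=k\,\mathcal C(\varphi,q),
\end{gathered} \tag{14}$$
with $\varphi=0$ and $q=0$ before $t_\epsilon$.

**Hypothesis 2.** *$\eta\to\psi$, $\ \psi\to\mathcal O_\Gamma$, $\ \psi\to\theta$ and $\theta\to T_I$.*

This covers the second hypothesis of [7]. There each link is given by mappings with $\mathcal S(a)=\mathcal G(a)b$, $\det\mathcal G(a)\neq0$, and
$$\Pi(\omega)\mathcal G(a)=\mathcal T_{\mathcal G}(\bar\Xi_{\mathcal G}(\omega)\omega a),\qquad \Pi(\omega)\mathcal S(a)=\mathcal T_{\mathcal S}(\bar\Xi_{\mathcal S}(\omega)\omega a).$$
This is (1) with $G=\mathcal G(a)$, $W=\mathcal T_{\mathcal G}(\bar\Xi_{\mathcal G}(\omega)Y)$ and $V=\mathcal T_{\mathcal S}(\bar\Xi_{\mathcal S}(\omega)Y)$. The two links from $\psi$ first apply a known selection matrix to $Y$, and the link to $\mathcal O_\Gamma$ has $G=I$, $W=\Pi(\omega)$. The bound $\det\Pi(\omega)\ge\omega^\ell$ of [7] is read in absolute value, because $\omega$ can be negative. Continuity of $k$ and $\Pi$ serves only to make the adaptive law well posed.

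Let $\kappa=\mathrm{col}\{\psi,\mathrm{vec}\,\mathcal O_\Gamma,\mathrm{vec}\,T_I\}$. In the present notation, the conversions of [7] are
$$\begin{gathered}
(\mathcal M_\psi,\mathcal Y_\psi)=\mathcal C_\psi(\Delta,\mathcal Y),\qquad
(\mathcal M_{\mathcal O},\mathcal Y_{\mathcal O})=\mathcal C_{\mathcal O_\Gamma}(\mathcal M_\psi,\mathcal Y_\psi),\\
(\mathcal M_\theta,\mathcal Y_\theta)=\mathcal C_\theta(\mathcal M_\psi,\mathcal Y_\psi),\qquad
(\mathcal M_T,\mathcal Y_T)=\mathcal C_{T_I}(\mathcal M_\theta,\mathcal Y_\theta),\\
(\mathcal M_\kappa,\mathcal Y_\kappa)=\mathcal C\big(\mathrm{bd}\{\mathcal M_\psi I_{3n},\mathcal M_{\mathcal O}I_{n^2},\mathcal M_TI_{n^2}\},\ \mathrm{col}\{\mathcal Y_\psi,\mathrm{vec}\,\mathcal Y_{\mathcal O},\mathrm{vec}\,\mathcal Y_T\}\big).
\end{gathered} \tag{15}$$

**Lemma.** *Let Hypotheses 1 and 2 hold, and let $\bar\varphi\in\mathrm{FE}$ over $[t_\epsilon,t_e]$. Then $\mathcal Y_\kappa=\mathcal M_\kappa\kappa$ for $t\ge t_0$, and $m:=\inf_{t\ge t_e}|\mathcal M_\kappa|>0$.*

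*Proof.* Say that $(\omega,Y)$ *measures* $b$ if $Y=\omega b$ for $t\ge t_0$ and $\inf_{t\ge t_e}|\omega|>0$. The identity $\mathrm{adj}\{W\}W=\det\{W\}I$ gives the following rule:

> If $V=Wb$ and $\inf_{t\ge t_e}|\det W|>0$, then $\mathcal C(W,V)$ measures $b$.

In (14), $q=\varphi\eta$, and $\varphi(t)\ge\alpha e^{-\sigma(t_e-t_\epsilon)}I$ for $t\ge t_e$. Since $k\ge k_{\min}$, the pair $(\Delta,\mathcal Y)$ measures $\eta$.

If $(\omega,Y)$ measures $a$ and $a\to b$, then (1) gives $V=Wb$ and $|\det W|\ge|\omega|^\ell|\det G|$. So $\mathcal C_b(\omega,Y)$ measures $b$. Hence the first four pairs in (15) measure $\psi$, $\mathcal O_\Gamma$, $\theta$ and $T_I$, and by the rule the last pair measures $\kappa$. ∎

Define
$$X(t,\kappa)=T_I\left[z+\Omega\psi_a+P\psi_b+\mathcal O_e^{-1}\mathcal O_\Gamma(F-N\psi_a-H\psi_b)\right],$$
where the entries of $\kappa$ are regarded as independent variables. The observer of [7] is
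$$\dot{\hat\kappa}=-\gamma\mathcal M_\kappa(\mathcal M_\kappa\hat\kappa-\mathcal Y_\kappa),\qquad \hat x=X(t,\hat\kappa),\qquad\gamma>0. \tag{16}$$

**Theorem 1** (main result of [7]). *Let Assumptions 1–3 and Hypotheses 1, 2 hold, and let $\bar\varphi\in\mathrm{FE}$ over $[t_\epsilon,t_e]$. Then the observer (7), (14)–(16) achieves (5) for every $\hat\kappa(t_0)$. More precisely,*
$$\|\hat\kappa-\kappa\|=O(e^{-\gamma m^2t}),\qquad \|\hat x-x\|=O(e^{-\gamma m^2t}+e^{-\lambda t}). \tag{17}$$

*Proof.* By the Lemma, $\tilde\kappa=\hat\kappa-\kappa$ satisfies $\dot{\tilde\kappa}=-\gamma\mathcal M_\kappa^2\tilde\kappa$. This gives the first estimate.

The filters (7) are stable and $y$ is bounded, so all their states are bounded once $P$ is. For bounded $u$ this is clear. Otherwise $B\ne0$, and there is a vector $l$ with $l^{\rm T}B=1$. The matrix $R=P-(l^{\rm T}x)I_n$ then satisfies
$$\dot R=A_KR+(l^{\rm T}x)A_K-l^{\rm T}(Ax+D\delta)I_n.$$
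The input here is bounded, so $R$ and $P$ are bounded.

Thus $X(t,\cdot)$ is a cubic polynomial with bounded coefficients. It is therefore Lipschitz on bounded sets, uniformly in $t$. By (10),
$$\hat x-x=X(t,\hat\kappa)-X(t,\kappa)-T_I\varepsilon_\xi=O(\|\tilde\kappa\|)+O(e^{-\lambda t}).\qquad∎$$

This completes the proof of the result of [7]. The rest of the section removes an idealization from its statement.

**Remark.** Merging equal entries of $\bar\varphi_e$ and deleting zero entries of $\eta_e$, as is done in [7], gives the identity
$$\bar\varphi_e^{\rm T}\eta_e=\bar\varphi^{\rm T}\eta,\qquad t\ge t_0. \tag{18}$$
Hypothesis 1 follows from (9) and (18) if $\varepsilon$ is treated as zero after a sufficiently large $t_\epsilon$. This is a common convention [2], [4], but it is exact only in a trivial case. Indeed, a transient that vanishes on an interval vanishes identically. Then (13) and $w(t_0)=0$ give $w\equiv0$ and $r_1\equiv0$, and (11) gives $r\equiv0$. Hence $x_0=0$ and $\delta\equiv0$.

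Since $\varepsilon$ lies in a known space, it need not be neglected. Let the entries of $\nu(t)\in\mathbb R^{2n}$ be a basis of the transients, and put $\phi=\mathrm{col}\{\bar\varphi,\nu\}$. The *augmented observer* differs from the one above only in (14): $\bar\varphi$ is replaced by $\phi$, $t_\epsilon$ is replaced by $t_0$, and only the first $n_\eta$ entries of $\mathcal Y$ are kept.

**Theorem 2.** *Let Assumptions 1–3, identity (18) and Hypothesis 2 hold.*

*(a) If $\phi\in\mathrm{FE}$ over $[t_0,t_e]$, then the augmented observer satisfies (17) with some $m>0$.*

*(b) For every $\alpha>0$ there is a time $t^*$ such that the condition of (a) holds whenever $\bar\varphi\in\mathrm{FE}$ with level $\alpha$ over an interval $[t_\epsilon,t_e]$ with $t_\epsilon\ge t^*$. This time depends only on $\alpha$, the filters, and the values of $\bar\varphi$ on $[t_0,t_0+1]$.*

*Proof.* (a) Write $\varepsilon=\nu^{\rm T}\mu$ with constant $\mu$. By (9) and (18), $\bar q=\phi^{\rm T}\mathrm{col}\{\eta,\mu\}$ for all $t\ge t_0$. As in the Lemma, the pair in (14) measures $\mathrm{col}\{\eta,\mu\}$, so the truncated pair measures $\eta$. The remaining steps of the Lemma and of Theorem 1 are unchanged.

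(b) The expressions $\sup_{t\ge t_0}e^{\lambda t}|g(t)|$ and $\max_{[t_0,t_0+1]}|g|$ are norms on the finite-dimensional space of transients. So the first is at most a constant $c_0$ times the second. Put $\beta=c_0\max_{[t_0,t_0+1]}\|\bar\varphi\|$, and choose $t^*\ge t_0+1$ with $\beta^2e^{-2\lambda t^*}<2\lambda\alpha$.

Suppose that $\phi\notin\mathrm{FE}$ over $[t_0,t_e]$. Then a nontrivial combination of its entries vanishes on this interval. The entries of $\nu$ are linearly independent there, so $c^{\rm T}\bar\varphi=g$ on $[t_0,t_e]$ for some unit vector $c$ and some transient $g$. Consequently $|g(t)|\le\beta e^{-\lambda t}$, and
$$\alpha\le\int_{t_\epsilon}^{t_e}(c^{\rm T}\bar\varphi)^2d\tau\le\frac{\beta^2e^{-2\lambda t^*}}{2\lambda}<\alpha,$$
a contradiction. ∎

Part (b) gives an exact meaning to the requirement in [7] that $t_\epsilon$ be sufficiently large. The augmented observer itself uses neither $t_\epsilon$ nor $t^*$.

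## IV. Examples

Both examples are computed in closed form. Let $y^{[j]}$ and $u^{[j]}$ be the zero-state responses of $s^j/(\chi_K(s)\chi_f(s))$ to $y$ and $u$. The companion forms satisfy $e_1^{\rm T}(sI-A_K)^{-1}e_j=s^{n-j}/\chi_K$ and $e_i^{\rm T}(sI-A_f)^{-1}e_n=s^{i-1}/\chi_f$. So (7) gives
$$\begin{gathered}
(\Omega^{\rm T}e_1+N^{\rm T}f)_j=y^{[2n-j]},\qquad (P^{\rm T}e_1+H^{\rm T}f)_j=u^{[2n-j]},\\
F_i=y^{[n+i-1]},\qquad N_{ij}=y^{[n+i-j-1]},\qquad H_{ij}=u^{[n+i-j-1]}.
\end{gathered} \tag{19}$$
In particular, entries $j$ and $3n+1-j$ of $\bar\varphi_e$ coincide for $1\le j\le n$. Whether equal entries always exist was left open in [7, footnote 2].

**Example 1.** The third-order system simulated in [7] has $\psi_a=\psi_{a2}e_2$, $\psi_b=\psi_{b1}e_1+\psi_{b3}e_3$ and $\Gamma=\rho e_2$. By (19),
$$\bar\varphi_e^{\rm T}\eta_e=(\psi_{a2}+\rho)y^{[4]}+\psi_{b1}u^{[5]}+(\psi_{b3}-\rho\psi_{b1})u^{[3]}-\rho\psi_{a2}y^{[2]}-\rho\psi_{b3}u^{[1]}.$$
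This proves (18), for every input and every choice of filters, with the five parameters that were found in [7] with the help of simulations.

**Example 2.** Consider
$$\dot x_1=x_2+\theta u,\qquad \dot x_2=\delta,\qquad \dot\delta=0,\qquad y=x_1.$$
Here $T_I=I_2$, $\psi_a=\Gamma=0$ and $\psi_b=\theta e_1$. So (18) holds with $\eta=\theta$ and $\bar\varphi=u^{[3]}$. Each link of Hypothesis 2 has the form $b=L(a)+b_0$ with a known linear map $L$ and a known $b_0$. It is realized by $W=\omega I$ and $V=L(Y)+\omega b_0$.

Take $u\equiv1$, $\delta\equiv0$ and $x_0=\mathrm{col}\{0,-\theta\}$. Then $x\equiv x_0$ and $y\equiv0$. The regressor is a nonzero analytic function, so it is finitely exciting over every interval. However, the measured signals do not depend on $\theta$, while the state does. No observer can therefore achieve (5) for two different values of $\theta$.

Thus Hypothesis 1 cannot simply be replaced by (18) in Theorem 1, and $t^*$ cannot be chosen independently of $\alpha$ in Theorem 2.

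## V. Conclusion

The convergence result of [7] has been proved for the original observer under the original hypotheses. The proof consists of the scalar identity (12), the adjugate rule and a Lipschitz estimate.

Identity (12) also places the residual of the regression in a known finite-dimensional space. With a basis of this space appended to the regressor, exponential convergence holds with nothing neglected, under Assumptions 1–3, identity (18), Hypothesis 2 and excitation that is late enough for its level.
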